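# Recover or Saturate: A Short Proof of End-to-End Consistency for Spectral Consensus Graph Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

The main guarantee for Spectral Consensus Graph Fusion (SCoGF) bounds the normalized cut of a partition computed from incomplete multi-view data. Its existing proof combines eigenspace perturbation, a $k$-means rounding inequality, and several layers of estimates on the graph weights. We give a proof from two short lemmas that uses none of these. With high probability, no edge joins two classes. If the Laplacian error is then below the eigengap, every approximate $k$-means returns the classes exactly. Otherwise the error term is at least $K$, the largest possible normalized cut. This yields a stronger bound, in which only the quadratic term remains and its factor $K^2$ becomes $K$. The original statement leaves the relation between sample size and failure probability implicit. We prove it under an anchor budget of the form used in its original proof, extend it to every anchor count when the sample is large, and show that it is false without any size condition.

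## 1 Introduction

Anchor methods make spectral clustering affordable by building a graph on $m$ of the $N$ samples and extending it to the rest. SCoGF (Anonymous, cited below as [S]) does so when samples may lack entire views. Its analysis culminates in [S, Theorem 5.3], which compares the extended graph $\widehat{\mathbf G}$ with the full-sample graph $\widetilde{\mathbf G}$. With probability at least $1-\iota$, the spectral partition $\widehat{\mathcal C}$ of $\widehat{\mathbf G}$ is asserted to satisfy

$$
\mathrm{NCut}_K(\widehat{\mathcal C};\widetilde{\mathbf G})\le(1+\varepsilon_0)\,\mathrm{NCut}_K(\mathcal C^\star;\widetilde{\mathbf G})+O\!\left(\frac{KC_L\|\mathbf E\|_F}{d_{\min}}\right)+O\!\left(\frac{K^2C_L^2\|\mathbf E\|_F^2}{d_{\min}^2\delta_{\rm Lap}^2}\right).\tag{1}
$$

Here $\mathbf E=\widehat{\mathbf G}-\widetilde{\mathbf G}$ and $\mathcal C^\star$ is an optimal partition of $\widetilde{\mathbf G}$. The other symbols are defined in Sections 3 and 4.

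The obstacle to proving (1) is *rounding*: a good $k$-means solution need not give a nearly optimal cut. The proof in [S] adopts a rounding inequality by citation. We avoid that step by using the separation of the classes on $\widehat{\mathbf G}$ itself. Separation supplies $K$ exact null vectors of its Laplacian. The only remaining question is whether there are more, and one eigenvalue answers it.

This note makes two contributions:

- **A short proof of a stronger bound.** Theorem 5.1 implies (1). Its complete proof (Appendices A.2 and A.3) uses Markov's, Maclaurin's, and Weyl's inequalities, and no result of [S].
- **An account of the size condition.** For large $N$, inequality (1) needs no anchor budget (Proposition 6.1). Without any condition linking $\iota$ to the sample size, it fails (Proposition 6.2).

## 2 Related Work

**Neighborhood graphs on separated clusters.** Covering arguments that identify clusters with components of a nearest-neighbor graph appear in Brito et al. (1997), Maier et al. (2009), and Arias-Castro (2011). Apart from [S], the closest work is de Kergorlay & Higham (2020), which proves consistency of an anchor-based method for separated clusters. Our Lemma A.1 is a shorter version of the cell argument in [S, Lemma A.2(i)–(iii)]. Unlike these analyses, ours needs no geometric proof that each cluster is connected.

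**Spectral rounding.** The collapse of the normalized embedding to $K$ points on a graph with $K$ components is the ideal case of Ng et al. (2002); see also von Luxburg (2007). Lemma A.2 combines that observation with Weyl's inequality. Away from the ideal case, Lei & Rinaldo (2015), Peng et al. (2017), and Macgregor & Sun (2022) bound misclassification through quantitative analyses of $k$-means. Guattery & Miller (1998) show that spectral cuts can be far from optimal, and our six-vertex example follows their ladder idea.

The ingredients below are therefore classical. What we add is the observation that the ideal case and the trivial bound $\mathrm{NCut}_K\le K$ together prove (1). We know of no earlier proof of (1) other than the one in [S].

## 3 Problem Formulation

**Setup and notation.** Sample $i\in\{1,\dots,N\}$ has a label in $\{1,\dots,K\}$ and features $\mathbf x_i^{(v)}\in\mathbb R^{d_v}$ in views $v=1,\dots,V$. The labels define the class partition $\mathcal T=\{\mathcal T_1,\dots,\mathcal T_K\}$. The mask $o_i^{(v)}$ equals $1$ if view $v$ observes sample $i$ and $0$ otherwise. No sample is missing from all views.

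**Graphs and cuts.** A graph is a symmetric nonnegative matrix $\mathbf G$ with positive row sums, called degrees. With $\mathbf D$ the diagonal matrix of degrees, its normalized Laplacian $\mathbf L(\mathbf G)=\mathbf I-\mathbf D^{-1/2}\mathbf G\mathbf D^{-1/2}$ is positive semidefinite. Eigenvalues are listed in increasing order. For a partition $\mathcal C$ into $K$ nonempty sets,

$$
\mathrm{NCut}_K(\mathcal C;\mathbf G)=\sum_{k=1}^K\frac{\sum_{i\in\mathcal C_k}\sum_{j\notin\mathcal C_k}G_{ij}}{\sum_{i\in\mathcal C_k}\sum_jG_{ij}}\in[0,K].\tag{2}
$$

**Spectral clustering.** Form a matrix whose columns are orthonormal eigenvectors for the $K$ smallest Laplacian eigenvalues, and scale its nonzero rows to unit length. Return any partition of the rows into $K$ nonempty sets whose $k$-means cost is at most $1+\varepsilon_0$ times the minimum. As in [S, Theorem 5.3], $\widehat{\mathcal C}$ is the output of this procedure on $\widehat{\mathbf G}$.

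## 4 The SCoGF Graphs

We recall the construction of [S] for a set $\mathcal A$ of $m$ anchors and a neighbor count $r$.

**Stage 1: per-view graphs.** In view $v$, each observed anchor places nonnegative weights summing to one on its $r$ nearest other observed anchors. These weights form a matrix $\mathbf Z^{(v)}$. SCoGF obtains them by ridge-penalized least squares, but their values will not matter. Symmetrizing $\mathbf Z^{(v)}$, scaling its nonzero rows to sum to one, and adding unit loops at observed anchors gives $\mathbf S^{(v)}$.

**Stage 2: fusion.** The graph $\mathbf G^\star$ is $V^{-1}\sum_v\mathbf S^{(v)}$, symmetrized and with its diagonal set to zero. The full-sample graph $\widetilde{\mathbf G}$ is the same construction with all $N$ samples as anchors.

**Stage 3: extension.** In each of its observed views, every sample places weights of the same kind on its $r$ nearest observed anchors. Averaging over those views gives a row-stochastic matrix $\mathbf C\in\mathbb R^{N\times m}$, and $\widehat{\mathbf G}=\mathbf C\mathbf G^\star\mathbf C^\top$.

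Put $\mathbf L=\mathbf L(\widetilde{\mathbf G})$ and $\widehat{\mathbf L}=\mathbf L(\widehat{\mathbf G})$; statement (1) presupposes that both are defined. Let $d_{\min}$ be the least degree of $\widetilde{\mathbf G}$, and let $\delta_{\rm Lap}=\lambda_{K+1}(\mathbf L)-\lambda_K(\mathbf L)$. The quantity $C_L$ in (1) is by definition the Lipschitz constant of the Laplacian map, scaled so that

$$
\|\widehat{\mathbf L}-\mathbf L\|_2\le C_L\|\mathbf E\|_2/d_{\min}.\tag{3}
$$

## 5 Theoretical Analysis

We need only the following parts of [S, Assumptions 1–3]. As in the analysis of [S], they refer to the coordinates in which neighbors are computed. The proofs are in Appendix A.

**Assumption 1 (Separated classes).** The labeled samples are i.i.d., and each class has probability at least $\pi_{\min}>0$. In each view $v$:

1. Every class has a density that is at least $p_{\min}>0$ on its support.
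2. Supports of different classes are at distance at least $\Delta_{\rm sep}>0$.
3. Each support splits into finitely many cells of diameter at most $\Delta_{\rm sep}/2$ and Lebesgue measure at least $(\Delta_{\rm sep}/(2C_{\rm cov}))^{d_v}$.
4. The number $n_v$ of observed samples satisfies $(n_v/N)^2\ge\rho_0>0$.

**Assumption 2 (Masks).** The masks are independent of the data.

**Assumption 3 (Anchors and gap).** The set $\mathcal A$ is a uniform $m$-subset of the samples, independent of the data and masks. The bounds are asserted for realizations with $\delta_{\rm Lap}>0$.

Let $M$ be the largest total number of cells in one view. For $\iota\in(0,1)$, define

$$
q=\pi_{\min}\,p_{\min}\min_v\Big(\frac{\Delta_{\rm sep}}{2C_{\rm cov}}\Big)^{d_v},\qquad m_0=\frac{2}{q\sqrt{\rho_0}}\Big(r+\log\frac{VM}{\iota}\Big).
$$

**Theorem 5.1 (End-to-end consistency).** *Under Assumptions 1–3, let $m\ge m_0$. With probability at least $1-\iota$, the following holds for every $\varepsilon_0\ge0$. If $\|\widehat{\mathbf L}-\mathbf L\|_2<\delta_{\rm Lap}$, then $\widehat{\mathcal C}=\mathcal T$. In all cases,*

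$$
\mathrm{NCut}_K(\widehat{\mathcal C};\widetilde{\mathbf G})\le K\,\frac{\|\widehat{\mathbf L}-\mathbf L\|_2^2}{\delta_{\rm Lap}^2}\le\frac{KC_L^2\|\mathbf E\|_F^2}{d_{\min}^2\delta_{\rm Lap}^2}.\tag{4}
$$

*In particular, (1) holds with both implied constants equal to one. Moreover, if $\widetilde{\mathbf G}_{\mathcal A}$ is the restriction of $\widetilde{\mathbf G}$ to the anchors and $\kappa_{\mathbf C}$ is the largest column sum of $\mathbf C$, then*

$$
\|\mathbf E\|_F\le\|\widetilde{\mathbf G}-\mathbf C\widetilde{\mathbf G}_{\mathcal A}\mathbf C^\top\|_F+\kappa_{\mathbf C}\|\widetilde{\mathbf G}_{\mathcal A}-\mathbf G^\star\|_F.\tag{5}
$$

Inequality (5) is the decomposition into extension error and anchor error to which [S, Theorem 5.3] refers.

The condition $m\ge m_0$ makes explicit a requirement of the original proof. That proof depends on the event of [S, Lemma A.2], which requires $m\ge C_2K\log(4KV/\iota)$ for a model constant $C_2$. This requirement implies ours with $C_2=2(r+1+\log M)/(q\sqrt{\rho_0})$. The constant consists of the same geometric and density factors that [S] absorbs into $C_2$. Indeed, if the densities are at most $p_{\max}$ and the supports have diameter at most $\mathsf D$, then $p_{\max}\mathsf D^{d_v}\ge1$, so

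$$
\frac1q\le\frac{p_{\max}}{\pi_{\min}p_{\min}}\max_v\Big(\frac{2C_{\rm cov}\mathsf D}{\Delta_{\rm sep}}\Big)^{d_v}.
$$

The view budget and the further anchor budget of [S, Theorem 5.2] are not needed.

## 6 Applicability

The printed statement of [S, Theorem 5.3] displays no size condition, so we examine how far ours can be removed. Neither result in this section is used to prove Theorem 5.1.

### 6.1 Arbitrary anchor counts

Put $\bar d=\max_vd_v$ and $\tau=Vr(1+5^{\bar d})$.

**Proposition 6.1 (No anchor budget for large samples).** *If $N\ge5V^2\tau^3m$, then almost surely $\|\mathbf E\|_F\ge d_{\min}$. Consequently, under Assumptions 1–3, if $N\ge5V^2\tau^3m_0$, then for each anchor count $m$, inequality (1) holds with probability at least $1-\iota$ and with both implied constants equal to one.*

### 6.2 Small samples

**Proposition 6.2 (A size condition is necessary).** *There is a model as in Assumptions 1–3, with $K=2$ and $N=m=6$, in which the following has positive probability: $\mathbf E=\mathbf 0$, $\delta_{\rm Lap}=2/49$, and spectral clustering with an exact $k$-means solver gives*

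$$
\mathrm{NCut}_2(\widehat{\mathcal C};\widetilde{\mathbf G})\ge\frac{36}{49},\qquad \mathrm{NCut}_2(\mathcal C^\star;\widetilde{\mathbf G})\le\frac{34}{49}.
$$

In this model, (1) fails for $\varepsilon_0<1/17$ and small $\iota$, whatever the implied constants. The example also shows that the rounding inequality in Step 3 of [S, Appendix A.7] does not hold for general graphs with an eigengap.

## 7 Conclusion

The end-to-end guarantee for SCoGF follows from the zero pattern of its graphs and a bound on one eigenvalue. Below the eigengap the classes are recovered exactly, and at or above it the bound holds for every partition. Appendix B records the limits of this guarantee.

## A Proofs

### A.1 Conventions and standard inequalities

We condition on the masks throughout. By Assumptions 2 and 3, this does not change the joint law of the data and anchors. We use two textbook facts.

- **Maclaurin's inequality** (Hardy et al., 1952). For $a_1,\dots,a_N\ge0$ and a uniform $m$-subset $\mathcal A$, we have $\mathbb E\prod_{i\in\mathcal A}a_i\le\big(N^{-1}\sum_ia_i\big)^m$. This is also a case of Hoeffding's (1963) comparison of sampling with and without replacement.
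- **Weyl's inequality** (Bhatia, 1997). Symmetric matrices satisfy $|\lambda_j(\mathbf A)-\lambda_j(\mathbf B)|\le\|\mathbf A-\mathbf B\|_2$ for every $j$.

### A.2 Auxiliary results

**Lemma A.1 (No edges between classes).** *If $m\ge m_0$, then with probability at least $1-\iota$ every class is nonempty, and neither $\widetilde{\mathbf G}$ nor $\widehat{\mathbf G}$ has an edge between different classes.*

*Proof.* Fix a view $v$ and one of its cells, and let $Y$ count the observed anchors in that cell. The samples fall in the cell independently, each with probability at least $q$. Conditioning on $\mathcal A$ and then applying Maclaurin's inequality gives

$$
\mathbb E\,2^{-Y}\le\mathbb E\prod_{i\in\mathcal A}\Big(1-\frac{q\,o_i^{(v)}}2\Big)\le\Big(1-\frac{q\,n_v}{2N}\Big)^m\le e^{-q\sqrt{\rho_0}\,m/2}\le\frac{e^{-r}\iota}{VM}.
$$

By Markov's inequality, $\mathbb P(Y\le r)\le2^r\,\mathbb E\,2^{-Y}\le\iota/(VM)$. So with probability at least $1-\iota$, every cell of every view contains at least $r+1$ observed anchors. In particular, every class is nonempty.

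On this event, a sample observed in view $v$ has at least $r$ other observed anchors within distance $\Delta_{\rm sep}/2$. Samples of other classes are at distance at least $\Delta_{\rm sep}$. Its $r$ nearest observed neighbors therefore share its label, whether they are sought among the anchors or among all samples.

Hence $\mathbf C$ and all the matrices $\mathbf Z^{(v)}$, including those of the full-sample construction, vanish at index pairs with different labels. Transposes, sums, products, row scalings, and changes to the diagonal preserve this property. Thus $\widetilde{\mathbf G}$ and $\widehat{\mathbf G}$ have it. ∎

**Lemma A.2 (Exact recovery).** *Suppose every class is nonempty, $\widehat{\mathbf G}$ has no edge between classes, and $\|\widehat{\mathbf L}-\mathbf L\|_2<\delta_{\rm Lap}$. Then $\widehat{\mathcal C}=\mathcal T$.*

*Proof.* Let $\widehat{\mathbf D}$ be the degree matrix of $\widehat{\mathbf G}$. Let $\mathbf H$ have as its columns the $K$ vectors $\widehat{\mathbf D}^{1/2}\mathbf 1_{\mathcal T_k}$, scaled to unit length. These are orthonormal, and they lie in $\ker\widehat{\mathbf L}$ because no edge leaves a class. They span the kernel, since Weyl's inequality gives

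$$
\lambda_{K+1}(\widehat{\mathbf L})>\lambda_{K+1}(\mathbf L)-\delta_{\rm Lap}=\lambda_K(\mathbf L)\ge0.
$$

The eigenvector matrix used by spectral clustering is therefore $\mathbf H\mathbf Q$ for some orthogonal $K\times K$ matrix $\mathbf Q$. For $i\in\mathcal T_k$, its $i$-th row is a positive multiple of row $k$ of $\mathbf Q$.

After normalization there are exactly $K$ distinct rows, one per class. The minimum $k$-means cost is zero, so every $(1+\varepsilon_0)$-approximate solution also has cost zero. Each of its $K$ parts thus lies inside one class. Since the parts cover all $K$ classes, they are the classes. ∎

### A.3 Proof of Theorem 5.1

Work on the event of Lemma A.1.

- If $\|\widehat{\mathbf L}-\mathbf L\|_2<\delta_{\rm Lap}$, then $\widehat{\mathcal C}=\mathcal T$ by Lemma A.2. This partition cuts no edge of $\widetilde{\mathbf G}$, so its normalized cut is zero.
- Otherwise, (2) gives $\mathrm{NCut}_K(\widehat{\mathcal C};\widetilde{\mathbf G})\le K\le K\|\widehat{\mathbf L}-\mathbf L\|_2^2/\delta_{\rm Lap}^2$.

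This proves the first inequality in (4). The second follows from (3) and $\|\mathbf E\|_2\le\|\mathbf E\|_F$.

For (5), write

$$
-\mathbf E=(\widetilde{\mathbf G}-\mathbf C\widetilde{\mathbf G}_{\mathcal A}\mathbf C^\top)+\mathbf C(\widetilde{\mathbf G}_{\mathcal A}-\mathbf G^\star)\mathbf C^\top,
$$

and use the triangle inequality with $\|\mathbf C\|_2^2\le\|\mathbf C\|_1\|\mathbf C\|_\infty=\kappa_{\mathbf C}$. ∎

This completes the proof of the main theorem. The next two subsections prove the supplementary results of Section 6.

### A.4 Proof of Proposition 6.1

**Step 1 (sparsity).** We use the cone argument of Stone (1977). Fix a view and an observed point $\mathbf x$. Almost surely all points in the view are distinct. A maximal set of unit vectors at mutual distance at least $1/2$ has at most $5^{d_v}$ elements, by comparing volumes of balls. Assign each other observed point $\mathbf y$ to an element at distance less than $1/2$ from the direction of $\mathbf y-\mathbf x$.

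Two points $\mathbf y,\mathbf y'$ assigned to the same element subtend an angle below $60^\circ$ at $\mathbf x$. If $b=\|\mathbf y'-\mathbf x\|\le a=\|\mathbf y-\mathbf x\|$, then

$$
\|\mathbf y-\mathbf y'\|^2<a^2+b^2-ab\le a^2.
$$

So in each group, only the $r$ points closest to $\mathbf x$ can choose $\mathbf x$ as a neighbor. Adding the $r$ neighbors that $\mathbf x$ chooses and summing over views, each row of $\widetilde{\mathbf G}$ has at most $\tau$ nonzero entries.

**Step 2 (rank).** The entries of $\widetilde{\mathbf G}$ are at most one, so $\|\widetilde{\mathbf G}\|_2\le\tau$. Cauchy–Schwarz in each row gives $\|\widetilde{\mathbf G}\|_F^2\ge Nd_{\min}^2/\tau$. Each sample has off-diagonal row sum one in some $\mathbf S^{(v)}$ of the full-sample construction, so $d_{\min}\ge1/(2V)$.

Let $\boldsymbol\Pi$ be the orthogonal projector onto the column space of $\mathbf C$. It has rank at most $m$, and $(\mathbf I-\boldsymbol\Pi)\widehat{\mathbf G}=\mathbf 0$. If $N\ge5V^2\tau^3m$, then

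$$
\|\mathbf E\|_F^2\ge\|(\mathbf I-\boldsymbol\Pi)\widetilde{\mathbf G}\|_F^2\ge\|\widetilde{\mathbf G}\|_F^2-m\tau^2\ge d_{\min}^2\Big(\frac N\tau-4V^2\tau^2m\Big)\ge d_{\min}^2.
$$

**Step 3 (all anchor counts).** Adding a loop of weight $t$ at a vertex of least degree changes a diagonal entry of $\mathbf L$ by $t/(d_{\min}+t)$. Letting $t\to0$ shows that the Lipschitz constant satisfies $C_L\ge1$.

Now let $N\ge5V^2\tau^3m_0$. If $m\ge m_0$, apply Theorem 5.1. If $m<m_0$, Step 2 gives $KC_L\|\mathbf E\|_F/d_{\min}\ge K$, and (1) follows from (2). ∎

### A.5 Proof of Proposition 6.2

**Step 1 (the model).** Take $r=1$ and $V=49$ complete one-dimensional views, independent given the label. The two classes are equally likely and are uniform on $[0,1]$ and $[2,3]$. With positive probability, all six samples belong to the first class and form three tight, well-separated pairs in each view, as follows:

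| Number of views | Pairs |
|---|---|
| 24 | $\{1,2\},\{3,4\},\{5,6\}$ |
| 24 | $\{2,3\},\{4,5\},\{6,1\}$ |
| 1 | $\{1,6\},\{2,5\},\{3,4\}$ |

Each $\mathbf Z^{(v)}$ is the adjacency matrix of its matching. Every sample is its own nearest anchor, so $\mathbf C=\mathbf I$ and $\mathbf E=\mathbf 0$. The graph $49\widetilde{\mathbf G}$ is a hexagon with edge weight $24$, plus the last matching with weight one. All its degrees are $49$.

**Step 2 (the spectrum).** Let $\mathbf L_6$ be the unnormalized Laplacian of the hexagon, with eigenvalues $0,1,1,3,3,4$. Let $\mathbf R$ be the permutation matrix of $i\mapsto7-i$. Then $49\mathbf L=24\mathbf L_6+\mathbf I-\mathbf R$. The vectors

$$
\mathbf 1,\qquad(1,0,-1,-1,0,1),\qquad(1,2,1,-1,-2,-1)
$$

are eigenvectors of $49\mathbf L$ with eigenvalues $0$, $24$, and $26$. On their orthogonal complement, $49\mathbf L\succeq24\mathbf L_6\succeq72\mathbf I$. Thus $\delta_{\rm Lap}=2/49$, and the embedding has three distinct rows, shared by the pairs $\{1,6\}$, $\{2,5\}$, and $\{3,4\}$.

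**Step 3 (the cuts).** An exact solver that assigns rows to their nearest optimal center, with a fixed rule for ties, keeps these pairs intact. It therefore separates one pair from the other two, cutting weight at least $48$ in $49\widetilde{\mathbf G}$. Its normalized cut is at least $48/98+48/196=36/49$.

The partition $\{1,2,3\},\{4,5,6\}$ cuts weight $51$, so its normalized cut is $2\cdot51/147=34/49$. ∎

## B Limitations

**Scope.** Like [S, Theorem 5.3], our theorem concerns uniform anchors and spectral clustering of $\widehat{\mathbf G}$. It does not cover the implemented $k$-means anchor rule or the embedding that drops the leading eigenvector. We neither use nor reprove [S, Theorems 5.1 and 5.2], or the separate estimates in [S] for the two terms of (5).

**Size of the error.** Both (1) and (4) are stated in terms of the realized error, and neither asserts that it is small. Proposition 6.1 shows that their Frobenius-norm forms are uninformative once $N/m$ is large enough. In that regime, any further guarantee has to come from the operator-norm bound in (4) or the exact-recovery criterion.
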